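\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Agree}{\textsc{Agree}}

\begin{document}
\title{The Number of Trust Observations Needed for Resilient Consensus in Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic observations of trust let agents reach consensus beyond the classical bounds on the number of malicious agents. We ask how many observations the whole network needs in total. There are $n$ synchronous agents, and observations of fixed quality are taken on demand. At most $f$ agents, fixed in advance, are malicious, and they see the entire execution. No cryptography, broadcast channel or shared randomness is available. For a complete network and a fixed small error probability, the classical answer for $f<n/3$ is zero. We show that 1) for $n/3\le f\le(1/2-\varepsilon)n$ with $\varepsilon>0$ fixed, the answer is $\Theta(1)$, independently of $n$, and 2) for $(n-1)/2\le f<n$ it is $\Theta(n\log n)$. Both protocols can place the consensus value within any fixed tolerance of the average of the legitimate inputs. The constant upper bound for consensus extends to every known network in which $f$ is at most $1/2-\varepsilon$ times the vertex connectivity.
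\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the amount of physical sensing that agents need in order to agree on a value when some of them lie. If messages are the only evidence, the limit of resilience is known exactly \cite{psl,dolev,flm}:

\medskip
\noindent Consensus among $n$ agents can withstand $f$ malicious ones if and only if $f$ is \emph{less than a third of $n$ and less than half of the vertex connectivity}.
\medskip

Agents in a cyberphysical system have other evidence, such as the radio signature of a transmission \cite{auro}. Yemini, Nedi\'c, Goldsmith and Gil \cite{yngg} modeled this evidence as a random \emph{trust observation} whose mean depends on whether the sender is legitimate. They proved that consensus then survives any number of malicious agents, provided that the legitimate agents are connected.

Their protocol observes every link at every time step, which on a complete network can mean order $n^2$ observations per step. An observation may require moving an antenna or pointing a camera, so it can cost far more than a message. Trust is the resource that overcomes the classical limit, and it is natural to ask how much of it is necessary.

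We count the observations taken by all legitimate agents together. Communication is synchronous and is not charged, the malicious set is fixed in advance, and the observation quality and a small error probability are fixed. Our results are as follows.

1) \textbf{A constant number below one half:} On a complete network with $f\le(1/2-\varepsilon)n$, a number of observations that does not depend on $n$ suffices. In particular, all but a constant number of agents never take an observation. The protocol uses polynomial communication, and its output is within any fixed tolerance of the legitimate average (Theorem~\ref{thm:constant}).

2) \textbf{General networks:} A constant number of observations suffices for consensus on every known network of vertex connectivity $\kappa$ with $f\le(1/2-\varepsilon)\kappa$ (Theorem~\ref{thm:general}). Thus, given this slack in the connectivity condition, the one-third condition can be removed at constant cost.

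3) \textbf{A jump at one half:} On a complete network with $(n-1)/2\le f<n$, an expected $\Theta(n\log n)$ observations are necessary and sufficient. This determines the order of the cost for every fixed malicious fraction (Theorem~\ref{thm:phases}).

The first result is the main one. One would like a small committee to do the sensing for everybody. However, a fixed committee can be entirely malicious, and a committee of volunteers can be outnumbered by malicious volunteers. Electing a random committee ordinarily uses broadcast or a common coin, and broadcast is impossible once $f\ge n/3$. We show that the agents can instead obtain slightly different committees, most of which have a legitimate majority, with all their legitimate members in one pool of constant size.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} gives the model. Section~\ref{sec:analysis} contains the protocols and proofs. Section~\ref{sec:discussion} discusses limitations, and Section~\ref{sec:conclusion} concludes.

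\subsection{Related Work}
\label{sec:related}

The framework of \cite{yngg} has been extended to directed graphs \cite{akgun} and to protocols that weight trust by confidence \cite{ballotta}. Crowd vetting \cite{crowd,dynamic} reduces the number of observations by letting robots share their opinions. In some regimes a constant number of observations per link suffices \cite{crowd}, which is still order $n^2$ in total on a complete network.

The closest counts of observations that we know come from corruption detection \cite{amp}. There, a central party classifies almost all agents from their reports about one another. For noisy reports on suitable bounded-degree expanders, Alweiss \cite{alweiss} showed that $O(n)$ queries suffice with a $(1/2+\varepsilon)$ majority, and that $\Theta(n\log n)$ are needed with a bare majority. Our agents have no central party, and they need agreement rather than classification.

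In Byzantine agreement with predictions \cite{bdeg,dallot,bds}, each agent receives a predicted label for every other agent. Accurate predictions can raise resilience above $n/3$ \cite{dallot,bds}. The one-third bound can also be passed with three-party broadcast channels \cite{fm,jms}, or by allowing the protocol to abort \cite{fgmr}. Scalable committee election without broadcast is known for malicious fractions below one third \cite{kssv}.

\textbf{Contributions in the context of previous work:} To our knowledge, no earlier protocol in this model tolerates a malicious fraction above one third with $o(n)$ observations. We use several known ideas. Random bins come from Feige \cite{feige}, and the bookkeeping of disputes from \cite{dispute}. We use a phase-king routine \cite{bgp} in the presence of faulty links, a setting studied in \cite{wang}. Echoed messages are as in \cite{bracha}, and choosing a leader in a terminal component follows the protocol for initially dead processes in \cite{flp}. The lower bound combines the covering method of \cite{flm} with a second-moment estimate. The main new ingredient is a way to shrink committees to constant size when the agents cannot agree on who belongs to them.

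\section{Problem Description}
\label{sec:problem}

The agents $\V=\{1,\dots,n\}$ are the vertices of a known connected graph $\G$. This graph is complete everywhere except in Theorem~\ref{thm:general}. An unknown set $\MM$ of at most $f<n$ agents is \emph{malicious}, and $\LL=\V\setminus\MM$ is \emph{legitimate}. The bound $f$ is known. We write $[B]=\{1,\dots,B\}$, and logarithms are natural unless a base is shown.

\subsection{The Model}

A protocol runs for a fixed number of synchronous rounds. In a round, an agent may toss its own coins, take finitely many observations, and send messages to its neighbors. The receiver of a message knows which neighbor sent it.

The set $\MM$ is chosen before the execution. Malicious agents collude, have unlimited computing power, and may send different messages to different agents. They see all inputs, all coins and observations drawn so far, and all messages, including those of the current round.

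\begin{assumption}[Trust observations]
\label{as:trust}
A number $\gamma\in(0,1/4]$ is known. When a legitimate agent $i$ observes a neighbor $j$, it obtains a value $\alpha_{ij}\in[0,1]$. Conditioned on the past, the mean of this value is at least $1/2+\gamma$ if $j\in\LL$ and at most $1/2-\gamma$ if $j\in\MM$.
\end{assumption}

This includes the independent observations of \cite{yngg}, given a known bound on their bias. There an observation accompanies every message, whereas here agents choose which ones to take.

A \emph{test} of length $\tau$ takes $\tau$ observations of an agent, who \emph{passes} if their average exceeds $1/2$. By the Azuma--Hoeffding inequality, a test errs with conditional probability at most $e^{-2\gamma^2\tau}$. An agent passes its own test without observations. The standard concentration inequalities that we use can be found in \cite{dp}.

\begin{definition}[Consensus]
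Each legitimate agent has an input $x_i\in[-\eta,\eta]$, where $\eta>0$. Let $\delta\in(0,1/2]$. A protocol achieves \emph{consensus with error $\delta$} if, with probability at least $1-\delta$, all legitimate agents output one value $z$ in the convex hull of the legitimate inputs. This must hold for all inputs, malicious sets, malicious strategies and observation laws allowed above. For $\Delta\in(0,1]$, the consensus is \emph{$\Delta$-accurate} if on the same event
\[
\Big|z-\frac1{|\LL|}\sum_{i\in\LL}x_i\Big|\le\Delta\eta .
\]
\end{definition}

The \emph{cost} of a protocol is the worst-case expected number of observations taken by all legitimate agents together. Let $\Obs(n,f)$ be the infimum of the cost of consensus with error $\delta$ on the complete network.

We will use the following classical result \cite{psl,dolev}. If $n>3f$ and the vertex connectivity exceeds $2f$, a deterministic protocol gives all legitimate agents the same vector of $n$ values, correct in every legitimate coordinate. Taking its median achieves consensus at cost zero.

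\subsection{Problem Definition}

\begin{problem}[Malicious minority]
\label{pr:minority}
Determine how many observations are needed to pass the one-third bound when $f$ is a fixed fraction, below one half, of the connectivity.
\end{problem}

\begin{problem}[Every malicious fraction]
\label{pr:all}
Determine the order of $\Obs(n,\lfloor\varphi n\rfloor)$ for every fixed $\varphi<1$.
\end{problem}

\section{Analysis}
\label{sec:analysis}

In our protocols on the complete network, a legitimate agent sends each message to every agent, including itself. A missing or malformed message is replaced by a default of the correct format.

\subsection{Committees with a Legitimate Majority}
\label{sec:committees}

Through Section~\ref{sec:constant}, assume that $f\le(1/2-\varepsilon)n$ with $0<\varepsilon\le1/2$. Put
\begin{gather*}
q=n-f,\qquad w=\varepsilon n/32,\qquad s=\lceil 2048/\varepsilon^2\rceil,\\
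K=s/\varepsilon,\qquad k_*=\big(8\varepsilon^{-1}\log(2/\delta)\big)^{24}.
\end{gather*}
Then $q\ge(1/2+\varepsilon)n$, $q-f\ge2\varepsilon n$ and $s\ge2n^2/w^2$.

Committees shrink in levels. Let $k_0=n$. As long as $k_{r-1}>k_*$, define
\begin{gather*}
B_r=\lceil k_{r-1}^{1/2}\rceil,\qquad m_r=\lceil k_{r-1}^{1/4}\rceil,\qquad k_r=k_{r-1}m_r/B_r,\\
\zeta_r=k_{r-1}^{-1/12},\qquad p_r=2B_r\exp(-k_{r-1}^{1/3}/10).
\end{gather*}
Since $k_*\ge2^{52}$, we have $k_r\le2k_{r-1}^{3/4}\le2^{-12}k_{r-1}$. The process therefore stops at a level $R\ge0$ with $k_R\le k_*$. The numbers $\zeta_r$ at least double at each level, so their sum is at most $2k_*^{-1/12}$. Also $p_r\le\zeta_r\exp(-k_*^{1/3}/20)$. Substituting the value of $k_*$ gives
\begin{equation}
\label{eq:sums}
\sum_{r=1}^R\zeta_r\le\frac{\varepsilon^2}{4},\qquad K\sum_{r=1}^Rp_r\le\frac{\varepsilon\delta}{8}.
\end{equation}

At level $r$, every agent announces a \emph{digit} in $[B_r]$. A \emph{view} is an array with one digit for each agent and each level so far. Legitimate agents may have different views, because malicious agents may announce different digits to them. A \emph{branch} of length $r$ is a sequence $(T_1,\dots,T_r)$, where $T_l$ is a subset of $[B_l]$ of size $m_l$.

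\begin{definition}[Committee and margin]
A view and a branch determine a \emph{committee} $\Gamma\subseteq\V$ and a number $g$, intended as a lower bound on $|\Gamma\cap\LL|$. For the empty branch, $(\Gamma,g)=(\V,q)$. Given $(\Gamma,g)$ for $(T_1,\dots,T_{r-1})$, let the \emph{bin} $\Gamma^t$ consist of the members of $\Gamma$ whose digit at level $r$ is $t$, and put
\[
g'=(g-\zeta_rk_{r-1})/B_r .
\]
Keep the bins with $t\in T_r$ and $|\Gamma^t|<2g'$. The new committee is their union, and the new number is $g'$ times the number of bins kept. The \emph{margin} of a branch of length $r$ is
\[
\mu_r=(2g-|\Gamma|)/k_r .
\]
\end{definition}

By induction, $|\Gamma|\le2g\le2k_r$ at length $r$. Moreover $\mu_0\ge2\varepsilon$. Our first lemma shows that one choice of bins serves most of any collection of views.

\begin{lemma}
\label{lem:choice}
Fix a branch of length $r-1$ and a finite multiset of views with $r$ levels. There is a choice of $T_r$ for which $\mu_r\ge\mu_{r-1}-3\zeta_r$ in all but a fraction $\zeta_r$ of these views.
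\end{lemma}

\begin{IEEEproof}
Fix one view and define
\[
u_t=\frac{B_r}{k_{r-1}}\max\{0,\,2g'-|\Gamma^t|\}\in[0,2].
\]
Then $\mu_r$ is the average of $u_t$ over $t\in T_r$. The average over all $t\in[B_r]$ is at least
\[
\frac{2g-2\zeta_rk_{r-1}-|\Gamma|}{k_{r-1}}=\mu_{r-1}-2\zeta_r .
\]
For a uniformly random $T_r$, the variance of $\mu_r$ is at most $1/m_r$. By Chebyshev's inequality, $\mu_r<\mu_{r-1}-3\zeta_r$ with probability at most $1/(m_r\zeta_r^2)\le\zeta_r$. Averaging over the views proves the claim.
\end{IEEEproof}

Now consider a view that records the legitimate digits correctly. The \emph{pool} $P$ of a branch consists of the legitimate agents whose digit at each level $l$ lies in $T_l$. It does not depend on the view, and it contains $\Gamma\cap\LL$. A branch of length $r$ is \emph{sound} in the view if
\[
|\Gamma\cap\LL|\ge g\quad\text{and}\quad|P|\le(1+\zeta_1+\dots+\zeta_r)k_r .
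\]
The empty branch is sound, and soundness implies $|P|\le2k_r$.

\begin{lemma}
\label{lem:sound}
Fix a view and a sound branch of length $r-1$. Let the legitimate agents then draw independent uniform digits at level $r$. Except with probability $p_r$, every extension of the branch by one level is sound, whatever digits are recorded for the malicious agents.
\end{lemma}

\begin{IEEEproof}
Write $k=k_{r-1}$. For each $t$, consider the numbers of members of $\Gamma\cap\LL$ and of $P$ that draw $t$. Both are binomial with mean at most $2k/B_r$. All extensions are sound unless, for some $t$, the first is more than $\zeta_rk/B_r$ below its mean or the second is more than that above its mean. By Bernstein's inequality, each of these $2B_r$ events has probability at most $\exp(-\zeta_r^2k/(5B_r))\le\exp(-k^{1/3}/10)$.
\end{IEEEproof}

\subsection{Choosing a Common Branch Without Broadcast}
\label{sec:branch}

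The agents cannot all agree on a branch. We will arrange that $\varepsilon n$ legitimate agents endorse the same good branch, while no legitimate agent endorses more than $s$ branches. To this end, the agents repeatedly try to agree inside a set of $q$ agents that has few recorded disputes. An attempt can go wrong only by producing many new disputes. This subsection uses no trust observations.

\textbf{The routine \Agree.} Each agent $i$ holds a set $Q_i$ of $q$ agents and a current value, initially its input to the routine. In an \emph{exchange}, every agent sends its current value. The \emph{plurality} of $i$ is the value it received most often from $Q_i$, with ties broken by a fixed rule.

There are $q$ phases. Each consists of an exchange, after which every agent sends its plurality. If $i$ received its plurality from at least $2q/3$ members of $Q_i$ in the exchange, that becomes its current value. Otherwise, in phase $l$, it adopts the plurality sent by the $l$th member of $Q_i$, the \emph{king}. After the last phase there is one more exchange, and each agent outputs its plurality.

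\textbf{The slots.} Each agent $i$ keeps a set $D_i\subseteq\V\times\V$ of disputes, initially empty. A set $Q$ is \emph{sparse} for $D$ if $|D\cap(Q\times Q)|\le w^2/2$. There are $ns$ consecutive slots, and every agent is the \emph{proposer} in $s$ of them. All legitimate agents carry out the following steps in every slot.

\begin{enumerate}
\item Every agent sends its set of disputes. The proposer sends a set $Q$ of $q$ agents that is sparse for its own disputes and for those reported by each member of $Q$.

\item Let $Q_i$ be the set that $i$ received. Agent $i$ is \emph{ready} if $Q_i$ is sparse for $D_i$. It sends $Q_i$ if it is ready, and $\bot$ otherwise. A member of $Q_i$ that did not send $Q_i$ to $i$ is \emph{absent} for $i$. Let $\nu_i$ be the number of absent members.

\item The agents run \Agree, where the input of $i$ is $1$ if $\nu_i\le2w$ and $0$ otherwise. Agent $i$ \emph{commits} if it is ready, $\nu_i\le4w$, and its output is $1$. It \emph{endorses} in the first $s$ slots in which it commits. Every agent announces whether it endorses.

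\item For $r=1,\dots,R$, the following happen in order.
\begin{enumerate}
\item Every agent draws a fresh uniform digit in $[B_r]$ and sends it.
\item Every agent sends its view of this slot.
\item Every agent sends the \emph{table} of the $n$ views that it has just received.
\item For each $b\in\V$ in parallel, the agents run \Agree\ on the table received from $b$.
\item The outputs for $b\in Q_i$ give agent $i$ a multiset of $qn$ views. It extends its branch by the first $T_r$ that satisfies Lemma~\ref{lem:choice} for them, and sends $T_r$.
\end{enumerate}

\item Every agent sends its \emph{log}, the messages that it received in Steps 1--4. Agent $i$ \emph{flags} the following pairs and adds them to $D_i$:
\begin{enumerate}
\item $(a,b)$, if the logs of $a$ and $i$ differ on a message from $b$;
\item $(a,b)$ for every $b$, if $a$ sent $i$ a set in Step 2, but its messages to $i$ in \Agree\ were not those computed from that set and the log of $a$;
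\item $(a,b)$ for every $b$, if $i$ is the proposer and $a$ is absent for $i$.
\end{enumerate}
\end{enumerate}

A slot is \emph{clean} for $i$ if $i$ flags at most $w^2$ pairs of $Q_i\times Q_i$ in that slot.

\begin{lemma}
\label{lem:disputes}
A legitimate proposer can always carry out Step 1. For every legitimate $i$, there are fewer than $s$ slots in which $i$ is ready and which are not clean for $i$.
\end{lemma}

\begin{IEEEproof}
We claim that no legitimate agent flags a pair of legitimate agents. As long as this holds, any $q$ legitimate agents form a valid proposal. Rules 5a and 5b preserve the claim, since legitimate agents follow the protocol and send the same messages to all. Rule 5c preserves it because every legitimate member of a legitimate proposal is ready, and so is not absent.

If $i$ is ready and the slot is not clean for $i$, then $D_i$ gains more than $w^2/2$ pairs. This happens fewer than $2n^2/w^2\le s$ times.
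\end{IEEEproof}

Fix a slot and a legitimate agent $i$, and write $Q=Q_i$. Call $a\in Q$ \emph{regular} if it is not absent for $i$ and, among the pairs of $Q\times Q$ flagged by $i$ in this slot, it is the first entry of at most $w$ and the second entry of at most $w$.

A regular member may be malicious. However, since $w<q$, its messages to $i$ in \Agree\ are exactly those computed from $Q$ and its log. By its inputs, values and outputs we mean those of this computation. For a legitimate member they are the actual ones. The log of a regular member differs from that of $i$ on at most $w$ senders in $Q$.

\begin{lemma}
\label{lem:agree}
Suppose that the slot is clean for $i$ and $\nu_i\le4w$. Then at least $q-6w$ members are regular. In each call to \Agree, all regular members have the same output as $i$. If at least $q-7w$ regular members have input $y$, this output is $y$.
\end{lemma}

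\begin{IEEEproof}
At most $4w$ members are absent, and each of the two bounds on flagged pairs excludes at most $w$ more.

Suppose that in some exchange $i$ receives $y$ from at least $q-7w$ members. The log of every regular member then shows at least $q-8w\ge2q/3$ copies of $y$. Hence $y$ is the plurality of $i$ and of every regular member, and every regular member sends $y$ in the next exchange, if there is one. By induction, all of them and $i$ output $y$. This proves the last assertion.

It remains to show that such an exchange always occurs. Take a phase with a regular king, whose plurality is $y$. At least $q-7w$ regular members have logs that agree with that of $i$ on the king's messages. Let $a$ be one of them. If $a$ follows the king, it adopts $y$. Otherwise it saw its own plurality at least $2q/3$ times. The king then saw that value at least $2q/3-2w>q/2$ times, so it equals $y$. In both cases $a$ sends $y$ to $i$ in the next exchange.
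\end{IEEEproof}

\begin{proposition}
\label{prop:branch}
In every execution there is a slot in which at least $\varepsilon n$ legitimate agents endorse and send the same branch $\mathbf T^*=(T_1,\dots,T_R)$. Moreover, this branch has margin at least $\varepsilon$ in the views of all but $\varepsilon n/4$ legitimate agents.
\end{proposition}

\begin{IEEEproof}
A legitimate agent $p$ is ready in each of the $s$ slots in which it proposes. By Lemma~\ref{lem:disputes}, one of them is clean for $p$. In that slot Rule 5c gives $q\nu_p\le w^2$, so $\nu_p\le w$. Every regular member thus counts at most $2w$ absences and has input $1$ in Step 3. By Lemma~\ref{lem:agree}, $p$ commits.

We may therefore consider the first slot that is clean for some legitimate agent $i$ who commits in it. Lemma~\ref{lem:agree} applies to $i$. If $\nu_i>3w$, every regular member would have input $0$ in Step 3, and $i$ would not commit. Hence $\nu_i\le3w$.

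Let $A$ be the set of legitimate regular members. Then
\[
|A|\ge q-f-6w\ge\varepsilon n .
\]
Each $a\in A$ is ready, has $Q_a=Q_i$ and $\nu_a\le4w$, and outputs $1$ in Step 3. So $a$ commits. By the choice of the slot, no earlier slot in which $a$ committed was clean for $a$. There were fewer than $s$ such slots by Lemma~\ref{lem:disputes}, so $a$ endorses. By Lemma~\ref{lem:agree}, all members of $A$ obtain the same tables at every level. They therefore send the same branch.

Fix a level $r$ and an agent $b\in A$. All but $w$ regular members have the true table of $b$ as their input, so that table is the output. It contains the true view of every legitimate agent. Each legitimate agent thus accounts for at least $\varepsilon n$ of the $qn$ views. By Lemma~\ref{lem:choice}, the margin drops by more than $3\zeta_r$ for at most $\zeta_rqn/(\varepsilon n)\le\zeta_rn/\varepsilon$ legitimate agents. By \eqref{eq:sums}, at most $\varepsilon n/4$ suffer such a drop at some level. The rest have final margin at least $2\varepsilon-3\varepsilon^2/4\ge\varepsilon$.
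\end{IEEEproof}

\subsection{Consensus with a Constant Number of Observations}
\label{sec:constant}

An agent does not know which branch is $\mathbf T^*$, but it can keep a short list. Agent $j$ \emph{counts} agent $a$ in the first $s$ slots in which $a$ tells $j$ that it endorses. For $0\le r\le R$, agent $j$ \emph{lists} $(T_1,\dots,T_r)$ in a slot if at least $\varepsilon n$ counted agents sent it these sets in that slot. A listed branch is always evaluated in $j$'s view of its slot. Over all slots, $j$ lists at most $ns/(\varepsilon n)=K$ branches of each length. Every legitimate agent lists $\mathbf T^*$.

Call a legitimate agent \emph{misled} if it lists an unsound branch.

\begin{lemma}
\label{lem:misled}
With probability at least $1-\delta/2$, fewer than $\varepsilon n/4$ legitimate agents are misled.
\end{lemma}

\begin{IEEEproof}
Every prefix of a listed branch is listed. So if $j$ is misled, then for some $r$ it lists a sound branch of length $r-1$ with an unsound extension of length $r$. Whether a branch of length $r-1$ is listed and sound is settled before the level-$r$ digits of its slot are drawn. Lemma~\ref{lem:sound} therefore applies conditionally on the past, to at most $K$ branches for each $r$. By \eqref{eq:sums}, $j$ is misled with probability at most $\varepsilon\delta/8$. Markov's inequality completes the proof.
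\end{IEEEproof}

Next we decide who observes. Malicious agents must not be able to make many agents do so, and we prevent this by echoing. When a message is \emph{sent with confirmation}, every agent repeats what it received from the sender. An agent \emph{confirms} a message that at least $q$ agents repeat to it.

Every legitimate agent confirms the message of a legitimate sender, and confirms at most one message per sender. A confirmed message was repeated by at least $2\varepsilon n$ legitimate agents. Hence the legitimate agents together confirm at most $1/(2\varepsilon)$ different messages from any one sender.

After the last slot, each agent \emph{nominates} the union of the committees of its listed branches of length $R$. It sends this set with confirmation. The set has at most $2Kk_*$ members, and larger sets are treated as malformed. Put
\[
\rho=\varepsilon^2/8,\qquad N=Kk_*/(\varepsilon\rho).
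\]
An agent is \emph{prominent} for $i$ if it belongs to the nominations, confirmed by $i$, of at least $\rho n$ senders. A legitimate agent that is prominent for itself is an \emph{observer}. The \emph{core} consists of the legitimate agents nominated by at least $\rho n$ legitimate agents. Core agents are prominent for all legitimate agents, and so they are observers.

\begin{proposition}
\label{prop:core}
In every execution, at most $N$ agents are prominent for some legitimate agent. Suppose also that fewer than $\varepsilon n/4$ agents are misled. Then there are more than $n/2$ legitimate agents, none of them misled, whose committee $\Gamma$ for $\mathbf T^*$ contains more than $|\Gamma|-g$ core agents. In particular, the core is nonempty.
\end{proposition}

\begin{IEEEproof}
Legitimate agents confirm at most $n/(2\varepsilon)$ pairs of a sender and a nomination. Each nomination names at most $2Kk_*$ agents, and a prominent agent is named in at least $\rho n$ of the pairs. This gives the bound $N$.

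Some legitimate agent is not misled, so the pool of $\mathbf T^*$ has at most $2k_R$ members. A pool member outside the core lies in the committees of fewer than $\rho n$ legitimate agents. Hence at most $2\rho n/\varepsilon=\varepsilon n/4$ legitimate agents have $\varepsilon k_R$ or more such members in their committee.

Discard these agents, the misled agents, and the exceptions in Proposition~\ref{prop:branch}. At least $q-3\varepsilon n/4>n/2$ legitimate agents remain. For each of them, the number of core agents in $\Gamma$ exceeds
\[
g-\varepsilon k_R\ge|\Gamma|-g\ge0 .
\]
The first inequality holds by the margin and the second by soundness.
\end{IEEEproof}

The observers need not have the same information about one another. The following lemma lets them choose a leader anyway.

\begin{lemma}
\label{lem:leader}
Let $O\subseteq\LL$. Suppose that each $o\in O$ sends a set $\NN_o\subseteq\LL$, and that the other legitimate agents send $\bot$. Draw an arc from $o$ to each member of $\NN_o\cap O$. Call a nonempty subset of $O$ \emph{closed} if no arc leaves it. If every two closed sets intersect, all members of $O$ can compute the same leader in $O$.
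\end{lemma}

\begin{IEEEproof}
The intersection of two closed sets is closed, so one closed set lies inside all the others. The set reachable from $o$ is closed. Agent $o$ learns it and its arcs exactly, because following the arcs uses only messages from legitimate agents. It can therefore find the smallest closed set and choose the member of least index.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}[Constant Number of Observations]
\label{thm:constant}
Let the network be complete, let $f\le(1/2-\varepsilon)n$, and let Assumption~\ref{as:trust} hold. There is a protocol for $\Delta$-accurate consensus with error $\delta$ that takes at most
\[
\gamma^{-2}\,\mathrm{poly}\big(1/\varepsilon,\,1/\Delta,\,\log(1/\delta)\big)
\]
observations in total, in every execution and for every $n$. The number of rounds and the message lengths are polynomial in $n$ and $1/\varepsilon$, counting a real value as one symbol.
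\end{theorem}

\begin{IEEEproof}
Run the slots and the nominations, and let every agent send its input. Put
\[
\ell=\Big\lceil\frac{8}{\Delta^2}\log\frac{12N}{\delta}\Big\rceil,\qquad
\tau=\Big\lceil\frac1{2\gamma^2}\log\frac{4N(N+\ell)}{\delta}\Big\rceil .
\]
The protocol ends as follows.
\begin{enumerate}
\item Each observer $o$ draws $\ell$ agents independently and uniformly. It applies a test of length $\tau$ to each draw and to each agent that is prominent for it. It sends the set $\NN_o$ of prominent agents that passed, and the average $z_o$ of the inputs of the draws that passed. Other agents send $\bot$.
\item Each observer computes a leader $o^*$ as in Lemma~\ref{lem:leader}, and announces $z_{o^*}$.
\item An agent \emph{accepts} a value if, for one of its listed branches of length $R$, more than $|\Gamma|-g$ members of $\Gamma$ announced that value to it. It sends an accepted value.
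\item Every agent outputs the value that it received from more than $n/2$ agents.
\end{enumerate}
A default is used whenever an instruction is undefined. By Proposition~\ref{prop:core}, at most $N(N+\ell)\tau$ observations are taken. This is a bound of the stated form. The slots take $O(n^2s(R+1))$ rounds, and every message, including a log, has polynomial length.

Consider three bad events. The first is that at least $\varepsilon n/4$ agents are misled, which has probability at most $\delta/2$. The second is that some test errs, which has probability at most $\delta/4$. The third is that, for some observer, fewer than $\ell/4$ draws are legitimate or the average of its legitimate draws misses the legitimate average by more than $\Delta\eta$. The draws are made after the observers are determined, and $|\LL|>n/2$. Hoeffding's inequality therefore bounds the probability of the third event by
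\[
N\big(e^{-\ell/8}+2e^{-\ell\Delta^2/8}\big)\le\delta/4 .
\]

Suppose that none of these occurs. Every $\NN_o$ consists of legitimate agents and contains the nonempty core. Every closed set of observers then contains the core, so Lemma~\ref{lem:leader} applies. All observers announce the same value $z$. It is an average of legitimate inputs and has the required accuracy.

In a sound branch, $\Gamma$ has at most $|\Gamma|-g$ malicious members. An agent that is not misled can therefore accept only $z$. By Proposition~\ref{prop:core}, more than $n/2$ such agents do accept it. Hence every legitimate agent outputs $z$.
\end{IEEEproof}

On a general network two observers need not be adjacent, so they may be unable to observe each other. They can use common neighbors instead.

\begin{theorem}[General Networks]
\label{thm:general}
Let $\G$ be a known connected network of vertex connectivity $\kappa$, let $f\le(1/2-\varepsilon)\kappa$, and let Assumption~\ref{as:trust} hold. Consensus with error $\delta$ can be achieved with at most $\gamma^{-2}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ observations in every execution.
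\end{theorem}

\begin{IEEEproof}
We have $\kappa>2f$. If $n>3f$, the classical protocol needs no observations, so assume that $n\le3f$. Emulate each round of the complete network by sending every message along $2f+1$ internally disjoint paths and taking the majority. Messages between legitimate agents arrive intact. Since $f\le(1/2-\varepsilon)n$, Lemma~\ref{lem:misled} and Proposition~\ref{prop:core} remain valid.

Every degree is at least $\kappa\ge2f(1+2\varepsilon)$. Any two agents, equal or not, thus have at least $2\kappa-n\ge f+8\varepsilon f$ common neighbors. At least $8\varepsilon f\ge2\varepsilon n$ of these are legitimate.

Replace Step 1 in the proof of Theorem~\ref{thm:constant} as follows. Each observer draws $\ell=\lceil\log(4N/\delta)/(2\varepsilon)\rceil$ agents uniformly, and sends this list with confirmation. An agent is a \emph{helper} if it appears in a list that it confirms from a sender that is prominent for it. Each helper tests its prominent neighbors and sends the set that passed, while other agents send $\bot$. Each observer $o$ tests the drawn agents that are its neighbors. If one that passed sent $\bot$, then $o$ withdraws and from then on acts as a non-observer. Otherwise it sends the union $\NN_o$ of the sets from those that passed, together with $z_o=x_o$.

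There are at most $N\ell/(2\varepsilon)$ legitimate helpers, and so at most $N\ell+N^2\ell/(2\varepsilon)$ tests. Choose their length so that some test errs with probability at most $\delta/4$. This gives the stated number of observations.

Suppose that fewer than $\varepsilon n/4$ agents are misled, and fix a core agent $c$ before the draws. Except with probability $Ne^{-2\varepsilon\ell}\le\delta/4$, every observer draws a legitimate common neighbor of itself and $c$. Suppose that this happens and that no test errs. No core agent withdraws, because every legitimate agent that it draws is a helper. Every remaining observer has $c\in\NN_o\subseteq\LL$. Lemma~\ref{lem:leader} gives a common leader, and as before all legitimate agents output that leader's value. The total error probability is at most $\delta$.
\end{IEEEproof}

\subsection{The Cost of a Malicious Half}
\label{sec:half}

Theorems~\ref{thm:constant} and~\ref{thm:general} answer Problem~\ref{pr:minority}. We return to the complete network for Problem~\ref{pr:all}, beginning with a simple protocol that works for any $f$.

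\begin{proposition}
\label{prop:upper}
For fixed $\delta$ and $\Delta$, and every $f<n$, $\Delta$-accurate consensus with error $\delta$ on the complete network has cost $O(\gamma^{-2}n\log n)$.
\end{proposition}

\begin{IEEEproof}
Let $d=\lceil\log_2(24/\delta)\rceil$ and $\ell=\lceil2\Delta^{-2}\log(6/\delta)\rceil$. Use tests with error at most $\delta/(6n(d+\ell))$. Each agent $i$ draws and tests uniformly random agents until $d$ draws have passed. It sends its input and the set $\NN_i$ of these agents, and computes a leader by Lemma~\ref{lem:leader} with $O=\LL$. An agent that finds itself the leader draws and tests again until $\ell$ draws have passed, and sends the average of their inputs. Everyone outputs the value sent by its leader.

Let $h=|\LL|$. A draw passes with conditional probability at least $h/(2n)$, so the expected number of tests is at most $2n(d+\ell)$. This gives the cost, and shows that some test errs with probability at most $\delta/3$.

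If no test errs, $\NN_i$ consists of the first $d$ legitimate draws of $i$. Those draws are independent and uniform on $\LL$. Of two disjoint closed sets, one has size at most $h/2$. The probability that these draws produce such a set is at most
\[
\sum_{1\le k\le h/2}\binom hk\Big(\frac kh\Big)^{dk}\le\sum_{k\ge1}\big(e\,2^{1-d}\big)^k\le\frac\delta3 .
\]
Finally, the average of the leader's $\ell$ legitimate draws is inaccurate with probability at most $2e^{-\ell\Delta^2/2}\le\delta/3$.
\end{IEEEproof}

For the lower bound, the malicious agents give each group of legitimate agents its own alternative account of who is legitimate. Consensus requires all groups to reject their alternatives at the same time.

\begin{proposition}
\label{prop:lower}
Let $\delta\le1/100$ and $m\ge2$. Suppose that $\V$ can be split into $2m-1$ nonempty blocks so that any $m-1$ blocks contain at most $f$ agents in total. Then
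\[
\Obs(n,f)\ge\frac{m\log m}{220\,\gamma^2}.
\]
\end{proposition}

\begin{IEEEproof}
Fix a consensus protocol with error $\delta$ and cost $C$.

\emph{A tree of executions.} For a set $W$ of $m$ block indices and $v\in W$, let $W^v=([2m-1]\setminus W)\cup\{v\}$. Then $|W^v|=m$ and $(W^v)^v=W$. Label the infinite $m$-regular tree so that a node labeled $W$ has, for each $v\in W$, one edge labeled $v$ to a node labeled $W^v$.

On each edge labeled $v$, place a copy of block $v$ that runs the protocol. The sets $W$ and $W^v$ cover all indices and share only $v$. The edge therefore meets exactly one edge of each other label, and its copy exchanges messages with the copies on those edges. Color the nodes alternately even and odd. Each even node chooses $\eta$ or $-\eta$ independently and uniformly, and this is the input of all agents on its edges.

For a node $u$, define a law $\PP_u$ by giving every copy independent Bernoulli observations. The mean is $1/2+\gamma$ if the block of the observed agent belongs to the label of the copy's endpoint nearer to $u$. Otherwise the mean is $1/2-\gamma$.

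Under $\PP_u$, the $m$ copies at $u$ are the legitimate agents of an admissible execution. Indeed, the other $m-1$ blocks contain at most $f$ agents, and they can simulate the rest of the tree. Only a finite part of the tree matters, since the number of rounds is fixed. If $u$ and $u'$ are adjacent, then $\PP_u$ and $\PP_{u'}$ differ only in the observation law of the copy between them.

\emph{Odd nodes.} Let $J=\lfloor\log m/(22\gamma^2)\rfloor$. Say that a copy \emph{yields} if it takes at most $J$ observations in total and its first agent outputs a value other than its input. Let $\pi(W,v)$ be the probability under $\PP_u$ that the copy of block $v$ at $u$ yields, when $u$ is odd and labeled $W$.

At an odd node, the number $X$ of copies with input $\eta$ is binomial with parameters $m$ and $1/2$. When the agents agree, at least $\min\{X,m-X\}$ copies output a value other than their input. This minimum is at most $m/2$, and
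\[
E\min\{X,m-X\}\ge\frac{E[X(m-X)]}{m-1}=\frac m4 .
\]
The expected number of copies at $u$ that take more than $J$ observations is at most $C/(J+1)$. Hence, for every $W$,
\begin{equation}
\label{eq:odd}
\frac1m\sum_{v\in W}\pi(W,v)\ge\frac14-\frac\delta2-\frac{C}{m(J+1)} .
\end{equation}

\emph{Even nodes.} Let $u$ be even with label $W$, and let $u_v$ be its neighbor across the edge labeled $v$. Let $Z_v$ be the likelihood ratio of $\PP_{u_v}$ to $\PP_u$ for the first $J$ observations of that copy, or for all of them if there are fewer. Observations within a round are ordered by agent index.

Under $\PP_u$, each factor of $Z_v$ has conditional mean $1$ and conditional second moment at most
\[
1+\frac{16\gamma^2}{1-4\gamma^2}\le1+22\gamma^2 .
\]
Thus $E[Z_v^2]\le e^{22\gamma^2J}\le m$. For $v\ne v'$, the factors of $Z_vZ_{v'}$ belong to distinct observations, so $E[Z_vZ_{v'}]=1$. The average $\bar Z$ of the $Z_v$ therefore satisfies $E[\bar Z^2]\le2$.

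Let $Y_v$ be the event that the copy of block $v$ at $u$ yields, and let $Y$ be the union of these events. All inputs at $u$ are equal, so $\PP_u(Y)\le\delta$. On $Y_v$, the full likelihood ratio equals $Z_v$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:even}
\frac1m\sum_{v\in W}\pi(W^v,v)\le E\big[\bar Z\,\mathbf 1_Y\big]\le\sqrt{2\delta}.
\end{equation}

The map $(W,v)\mapsto(W^v,v)$ is a bijection. The left sides of \eqref{eq:odd} and \eqref{eq:even} therefore have the same average over $W$. It follows that
\[
\frac{C}{m(J+1)}\ge\frac14-\frac\delta2-\sqrt{2\delta}\ge\frac1{10}.
\]
Since $J+1\ge\log m/(22\gamma^2)$, this proves the claim.
\end{IEEEproof}

\begin{theorem}[Cost of Resilient Consensus]
\label{thm:phases}
Fix $\delta\in(0,1/100]$ and $\varepsilon>0$. On the complete network with $n\ge3$, under Assumption~\ref{as:trust},
\[
\Obs(n,f)=
\begin{cases}
0, & f<\frac n3,\\[2pt]
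\Theta(\gamma^{-2}), & \frac n3\le f\le(\frac12-\varepsilon)n,\\[2pt]
\Theta(\gamma^{-2}n\log n), & \frac{n-1}2\le f<n.
\end{cases}
\]
The implied constants depend only on $\delta$ and, in the second case, on $\varepsilon$.
\end{theorem}

\begin{IEEEproof}
The first case is classical. The other upper bounds are Theorem~\ref{thm:constant} and Proposition~\ref{prop:upper} with $\Delta=1$.

If $f\ge n/3$, split $\V$ into three nonempty blocks of size at most $f$, and apply Proposition~\ref{prop:lower} with $m=2$. If $f\ge(n-1)/2$, take $m=\lceil n/2\rceil$. For odd $n$, use single agents as blocks. For even $n$, let one block contain two agents. Any $m-1$ blocks then contain at most $\lfloor n/2\rfloor\le f$ agents, so Proposition~\ref{prop:lower} applies.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

These results concern a fundamental limit, and the protocol of Theorem~\ref{thm:constant} is not practical. Its constants are very large, it uses many rounds, and a proposer finds its set by exhaustive search. When observations come free with every message, the iteration of \cite{yngg} is far simpler.

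The dependence on $\varepsilon$ is not tight. For small $\varepsilon$, large $n$ and $f=\lfloor(1/2-\varepsilon)n\rfloor$, Proposition~\ref{prop:lower} with nearly equal blocks and $m=\lfloor1/(4\varepsilon)\rfloor$ gives a lower bound of order $\gamma^{-2}\varepsilon^{-1}\log(1/\varepsilon)$. Our upper bound is a much larger polynomial in $1/\varepsilon$. The cost for $f=n/2-o(n)$ below $(n-1)/2$ therefore remains open. So does the cost on a general network when $f$ is at least half of the connectivity.

The constant bound relies on the malicious set being fixed in advance, since an attacker that could corrupt agents during the execution would take over the observers. The lower bound uses only independent binary observations and malicious agents that simulate the protocol. It therefore also holds when links and observations are private.

\section{Conclusion}
\label{sec:conclusion}

We have determined the order of the total number of trust observations needed for consensus on a complete synchronous network, for every fixed fraction of malicious agents chosen in advance and a fixed small error probability. The two classical conditions for consensus turn out to have very different costs. When the malicious agents stay a fixed fraction below half of the connectivity, the one-third condition can be removed with a constant number of observations in the entire network. Reaching half of the connectivity on a complete network requires order $n\log n$ observations, and that many suffice for any number of malicious agents.

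\end{document}
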